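# The Critical Batch Size of Trust-Region REINFORCE for the Linear-Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what REINFORCE optimizes on a linear-quadratic regulator when its step is limited by a KL divergence measured on the same $N$ trajectories as the gradient. For long horizons and small steps, a KL penalty descends $c^N\Delta$ and a KL trust region descends $c^{N-1}\Delta$. Here $c$ is the average cost and $\Delta$ is the determinant of the closed-loop Lyapunov operator. Since $\Delta$ vanishes at the edge of stability, small batches can be attracted to instability. For generic systems with $n$ states and $m$ inputs, this attraction ends at a batch size of roughly $mn/2$. We locate the threshold to within $m$ in general, and exactly in many cases, including all $m\le3$ and all $m$ dividing $n$.

## 1 Introduction

Policy gradient estimates are noisy, and one bad step can ruin a controller. A standard defense is to limit the Kullback–Leibler (KL) divergence between successive policies (Kakade, 2001; Schulman et al., 2015). In practice, the divergence is averaged over the states that were just used to estimate the gradient. The gradient and the constraint therefore have correlated errors.

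In this paper, we ask what objective the resulting algorithm optimizes. Long trajectories might seem to make the correlation harmless, since the error in the constraint is of order $H^{-1/2}$ at horizon $H$. However, the noise in the REINFORCE estimator (Williams, 1992) is of order $H^{1/2}$ relative to its signal. The product of the two errors does not vanish.

Linear-quadratic regulator (LQR) systems allow an explicit answer. Preiss et al. (2019) bound the variance of REINFORCE for these systems and set trust-region methods aside as hard to analyze. Han and Yang (2026) compute that variance exactly and relate it to instability caused by noise. Fazel et al. (2018) prove convergence of natural policy gradient with exact gradients or large batches, and Li and Xie (2026) treat small batches without preconditioning. Chung et al. (2021) and Mei et al. (2021) show that softmax natural policy gradient can fail through noise even with the exact Fisher matrix. The failure studied here is a drift, so smaller steps do not remove it.

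The closest calculations come from time series analysis. The matrix series in our Lemma 5 is the one that gives the least-squares bias of a vector autoregression (Yamamoto and Kunitomo, 1984; Pope, 1990). Oda and Komaki (2021) compute the natural gradient of a close relative of $\log\Delta$ for scalar complex autoregressions, and use it to construct priors.

Our contributions are the implicit objective of both KL-limited updates and the batch size at which that objective becomes a barrier against instability. The second rests on an inequality between the LQR cost and the Lyapunov determinant, which may be useful elsewhere in control.

## 2 Problem setting

We write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$, and $\rho(\cdot)$ for the spectral radius. Gradients are taken with respect to the gain $K$.

**LQR systems.** States $s_t\in\mathbb R^n$, actions $a_t\in\mathbb R^m$, and rewards obey
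$$s_{t+1}=As_t+Ba_t+\epsilon^s_t,\qquad a_t=Ks_t+\epsilon^a_t,\qquad r_t=-s_t^\top Qs_t-a_t^\top Ra_t .$$
The noises $\epsilon^s_t\sim\mathcal N(0,\Sigma_s)$ and $\epsilon^a_t\sim\mathcal N(0,\Sigma_a)$ and the centered Gaussian state $s_1$ are independent. We assume that $Q,R,\Sigma_s,\Sigma_a\succ0$, that $(A,B)$ is controllable, and that $B$ has rank $m$.

Let $F=A+BK$ and $\mathcal K=\{K:\rho(F)<1\}$. For $K\in\mathcal K$, the stationary covariance and average cost are given by
$$\Sigma=F\Sigma F^\top+\Sigma_s+B\Sigma_aB^\top,\qquad c(K)=\operatorname{tr}\big((Q+K^\top RK)\Sigma\big)+\operatorname{tr}(R\Sigma_a).$$
The minimizer of $c$ is $K^\star$. We call $(A,B)$ *generic* if its controllability indices differ by at most one. This holds for almost every pair, and hence almost surely for the random problems of Preiss et al. (2019).

If $F$ has eigenvalues $\lambda_1,\dots,\lambda_n$, the Lyapunov operator $\mathcal L_F(X)=X-FXF^\top$ on symmetric matrices has determinant
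$$\Delta(K)=\prod_{i\le j}(1-\lambda_i\lambda_j).$$
This polynomial in $K$ is positive on $\mathcal K$ and zero on its boundary.

**REINFORCE.** Each iteration samples $N$ independent trajectories of length $H$. For trajectory $i$, define
$$\psi_i=\sum_{t=1}^H\Sigma_a^{-1}\epsilon^a_ts_t^\top,\qquad \hat c_i=-\frac1H\sum_{t=1}^Hr_t,\qquad \hat\Sigma_i=\frac1H\sum_{t=1}^Hs_ts_t^\top .$$
The REINFORCE estimate of the gradient of the expected return is $\hat g=-\frac HN\sum_i\hat c_i\psi_i$.

**KL-limited steps.** Define the Fisher operators on $\mathbb R^{m\times n}$ by
$$\mathcal IU=\Sigma_a^{-1}U\Sigma,\qquad \hat{\mathcal I}_iU=\Sigma_a^{-1}U\hat\Sigma_i,\qquad \hat{\mathcal I}=\frac1N\sum_i\hat{\mathcal I}_i .$$
The KL divergence between the policies $K$ and $K+U$, averaged over the visited states, is exactly $\frac12\langle U,\hat{\mathcal I}U\rangle$. Put
$$D=\hat{\mathcal I}^{-1}\hat g/H,\qquad \bar D=D/\langle D,\hat{\mathcal I}D\rangle^{1/2}.$$
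The *penalty step* $U=\eta D$ maximizes $\langle\hat g/H,U\rangle-\mathrm{KL}/\eta$. The *trust-region step* $U=\eta\bar D$ maximizes $\langle\hat g,U\rangle$ subject to $\mathrm{KL}\le\eta^2/2$.

## 3 Main result: Implicit objective and critical batch size

For integers $p\ge0$, let
$$\Psi_p=p\log c+\log\Delta .$$

**Theorem 1.** *Fix $N\ge1$. As $H\to\infty$, uniformly on compact subsets of $\mathcal K$,*
$$\mathbb E[D]\to-\frac cN\,\mathcal I^{-1}\nabla\Psi_N,\qquad \sqrt{NH}\;\mathbb E[\bar D]\to-\beta\,\mathcal I^{-1}\nabla\Psi_{N-1},\tag{1}$$
*where $\beta=\mathbb E\|Z\|/(mn)$ for a standard Gaussian $Z\in\mathbb R^{mn}$.*

*Moreover, the iterates $K_k$ follow the flows of these vector fields. Set $\delta=\eta$ for the penalty step and $\delta=\eta/\sqrt{NH}$ for the trust-region step. Suppose the corresponding flow $K(\tau)$ from $K_0$ exists in $\mathcal K$ on $[0,\tau_0]$. If $H\to\infty$ and $\delta H\to0$, then $\max_{k\le\tau_0/\delta}\|K_k-K(k\delta)\|\to0$ in probability.*

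*Proof Sketch.*

1. Give each trajectory its own gain, so that multiplication by $\psi_i$ becomes differentiation of an expectation.
2. Express the mean step as a divergence. For $\bar D$, a Stein equation absorbs the singular normalization.
3. Evaluate the divergence by differentiating with the noise held fixed.
4. Show that $\operatorname{div}\mathcal I^{-1}=\mathcal I^{-1}\nabla\log\Delta$.

Appendix A contains the full argument.

Thus the penalty step descends $\Psi_p$ with $p=N$, and the trust-region step does so with $p=N-1$. Near the stability boundary, $c$ diverges while $\Delta$ vanishes. To decide which factor wins, write $n=qm+\ell$ with $0\le\ell<m$, and define
$$\overline p=\begin{cases}\frac12(qm^2+\ell^2+m+\ell)&q\text{ odd},\\[2pt] \frac12(qm^2+\ell^2+2m-\ell)&q\text{ even},\end{cases}
\qquad
\underline p=\begin{cases}\overline p&q\text{ odd or }\ell\le2,\\[2pt] \overline p-(m-\ell)&\text{otherwise.}\end{cases}$$

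**Theorem 2.**

*(a) For every system as in Section 2, there is $\gamma>0$ such that*
$$\Delta(K)\ge\gamma\,c(K)^{-\overline p}\qquad\text{for all }K\in\mathcal K.\tag{2}$$
*If $p>\overline p$, then $\Psi_p$ has compact sublevel sets. Every flow line then stays in a compact subset of $\mathcal K$ and approaches the critical set of $\Psi_p$.*

*(b) Let $(A,B)$ be generic. If $p\le\underline p$, then $\Psi_p$ has a noncompact sublevel set. If $p<\underline p$, there is a nonempty open set of stabilizing initial gains from which $c(K(\tau))\to\infty$ along the flow. For $p\ge1$, these flow lines also satisfy $\rho(A+BK(\tau))\to1$.*

The proof is in Appendix B. Whenever $\underline p=\overline p$, the implicit objective of a generic system has compact sublevel sets if and only if $p>\overline p$, and the exponent in (2) is optimal. The threshold does not depend on $Q$, $R$, $\Sigma_s$, or $\Sigma_a$.

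The two theorems combine into a statement about the stochastic algorithm. From the initial gains in (b), and in the limit of Theorem 1, its cost exceeds any fixed level with probability tending to one.

## 4 Examples

**Effect of the dimensions.** In all cases, $0.41\,mn\le\underline p\le\overline p\le mn/2+m$. The following thresholds are exact. The last two rows use dimensions from the experiments of Preiss et al. (2019).

| $(n,m)$ | $\underline p=\overline p$ |
|---|---|
| $(n,1)$ | $\lfloor n/2\rfloor+1$ |
| $(n,n)$ | $n(n+1)/2$ |
| $(5,3)$ | $9$ |
| $(30,15)$ | $240$ |

The barrier appears at $N=\overline p+1$ for the penalty step and at $N=\overline p+2$ for the trust-region step.

**Effect of the initial gain.** The divergent flow lines can start at the optimal controller. Let $A=B=I$, and let $Q=q_0I$, $R=r_0I$, $\Sigma_s=\sigma_s^2I$, $\Sigma_a=\sigma_a^2I$. The vector fields (1) commute with orthogonal conjugation, so the line $F=fI$ is invariant. The Riccati solution is $PI$ with $P>0$, so $K^\star$ lies on this line at $f=r_0/(r_0+P)\in(0,1)$. Along the line,
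$$\Psi_p=p\log\big((1-f^2)c\big)+\Big(\tfrac{n(n+1)}2-p\Big)\log(1-f^2),$$
where
$$(1-f^2)c=n(\sigma_s^2+\sigma_a^2)\big(q_0+r_0(1-f)^2\big)+nr_0\sigma_a^2(1-f^2).$$
For $p\le n(n+1)/2$, the derivative of $\Psi_p$ is negative on $(0,1)$. The flow therefore runs from $K^\star$ to the stability boundary, even in the borderline case $p=\overline p$.

**Effect of variance reduction.** Two standard modifications of $\hat g$ change the drift as follows.

**Proposition 3.** *Consider the penalty step.*

*(a) If a baseline $b$ is subtracted from each $\hat c_i$, then*
$$\mathbb E[D]\to-\mathcal I^{-1}\Big(\nabla c+\frac{c-b}N\nabla\log\Delta\Big).$$
*For generic $(A,B)$, any fixed $b$, and $N<\underline p$, this flow still has a nonempty open set of initial gains from which $c\to\infty$.*

*(b) If the score at time $t$ is multiplied only by the rewards from time $t$ onward, then $\mathbb E[D]\to-\frac c{2N}\mathcal I^{-1}\nabla\Psi_{2N}$.*

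The proof is in Appendix C. Discarding past rewards halves the critical batch size. A baseline that tracks the current cost, $b=c(K)$, removes the extra drift.

## 5 Discussion

A KL limit computed on the training batch turns the variance of REINFORCE into a bias. For LQR, this bias is the natural gradient of an explicit function of the closed-loop poles. The batch size needed to contain it grows with the number of policy parameters, and longer trajectories are no substitute.

Three questions remain open. When $q$ is even and $\ell\ge3$, our thresholds differ by $m-\ell$. For nongeneric $(A,B)$, the true threshold may be smaller. Finally, our limit follows the iterates arbitrarily close to the stability boundary but does not describe crossing it at a fixed $H$. We also have not analyzed the learned critics and line searches used in full implementations of trust-region methods.

## A Proof of Theorem 1

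In Sections A.1–A.4, trajectory $i$ has its own gain $K_i$, ranging over a compact subset of $\mathcal K$. We set all gains equal to $K$ after differentiating.

Fix $i$ and a direction $U$. A prime denotes the derivative with respect to $K_i$ in direction $U$, with the initial states and noises held fixed. For a random quantity, $O(\varepsilon)$ means that each $L^k$ norm is at most $C_k\varepsilon$ for $H\ge H_k$, uniformly in the gains. For an operator-valued function $M(K)$, let $\operatorname{div}M=\sum_U(\partial_UM)U$, summed over the standard basis of $\mathbb R^{m\times n}$.

### A.1 Bounding the sample averages

**Lemma 4.**

1. *The differences $\hat\Sigma_i-\Sigma$ and $\hat c_i-c$, and their primes, are $O(H^{-1/2})$. Also $\psi_i,\psi_i'=O(H^{1/2})$.*
2. *Both $\hat\Sigma_i^{-1}$ and $1/\hat c_i$ are $O(1)$.*
3. *Along any convergent sequence of gains, $H^{-1/2}(\psi_i,\psi_i')$ converges in law to a centered Gaussian pair $(\xi,\zeta)$ with $\operatorname{Cov}(\xi)=\mathcal I$ and $\operatorname{Cov}(\zeta,\xi)+\operatorname{Cov}(\xi,\zeta)=\mathcal I'$.*

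*Proof.* We have $s_1'=0$ and $s_{t+1}'=Fs_t'+BUs_t$. Thus $(s_t,s_t',\epsilon^a_t)$ is a centered Gaussian process generated by a stable recursion. Its covariances decay geometrically in the lag and approach their stationary values geometrically, uniformly in the gain. The stationary mean of $s_t's_t^\top+s_ts_t'^\top$ solves the differentiated Lyapunov equation, so it equals $\Sigma'$. It follows that $-r_t'$ has stationary mean $c'$.

Each of $\hat\Sigma_i,\hat c_i,\hat\Sigma_i',\hat c_i'$ is a time average of a quadratic function of this process. Its bias is therefore of order $1/H$, as is its variance by Isserlis' formula. The quantities $\psi_i$ and $\psi_i'=\sum_t\Sigma_a^{-1}\epsilon^a_ts_t'^\top$ are martingales whose increments have bounded moments. All $L^k$ norms of a quadratic Gaussian polynomial are comparable, which proves part 1.

The predictable covariations of these martingales, divided by $H$, are time averages of the same kind and converge. The martingale central limit theorem gives part 3.

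For part 2, let $\sigma^2=\lambda_{\min}(\Sigma_s)$ and let $v$ be a unit vector. Given the past, $v^\top s_t$ is Gaussian with variance at least $\sigma^2$ for $t\ge2$. Successive conditioning gives, for $x\ge0$ and $H\ge H_0\ge2$,
$$\mathbb E\,e^{-xv^\top\hat\Sigma_iv}\le(1+2x\sigma^2/H)^{-(H-1)/2}\le(1+2x\sigma^2/H_0)^{-H_0/4}.$$
Integrating against $x^{k-1}dx$ with $H_0>4k$ bounds $\mathbb E(v^\top\hat\Sigma_iv)^{-k}$.

By the volume formula for an ellipsoid, $(\det\hat\Sigma_i)^{-1/2}$ is the average of $(v^\top\hat\Sigma_iv)^{-n/2}$ over the sphere. Hence $1/\det\hat\Sigma_i=O(1)$. Finally, use $\|\hat\Sigma_i^{-1}\|\le\|\hat\Sigma_i\|^{n-1}/\det\hat\Sigma_i$ and $\hat c_i\ge\operatorname{tr}(Q\hat\Sigma_i)$. ∎

### A.2 The divergence of $\mathcal I^{-1}$

**Lemma 5.** $\operatorname{div}\mathcal I^{-1}=\mathcal I^{-1}\nabla\log\Delta$.

*Proof.* Let $\partial_{ab}$ denote differentiation in the entry $K_{ab}$. Since $\mathcal I^{-1}U=\Sigma_aU\Sigma^{-1}$, we have $\operatorname{div}\mathcal I^{-1}=-\mathcal I^{-1}Y$, where row $a$ of $Y$ is $\sum_be_b^\top\Sigma^{-1}\partial_{ab}\Sigma$. The Lyapunov equation gives
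$$\partial_{ab}\Sigma=\sum_{k\ge0}F^k\big(Be_ae_b^\top\Sigma F^\top+F\Sigma e_be_a^\top B^\top\big)(F^\top)^k .$$
Multiply on the left by $e_b^\top\Sigma^{-1}$ and sum over $b$. The first term becomes
$$(\Sigma^{-1}F^kBe_a)^\top\Sigma(F^\top)^{k+1}=e_a^\top B^\top(F^\top)^{2k+1},$$
and the second becomes $\operatorname{tr}(F^{k+1})\,e_a^\top B^\top(F^\top)^k$. Therefore
$$Y=B^\top\sum_{k\ge1}\Big[(F^\top)^{2k-1}+\operatorname{tr}(F^k)(F^\top)^{k-1}\Big].$$
On the other hand,
$$-\log\Delta=\sum_{k\ge1}\frac1k\sum_{i\le j}(\lambda_i\lambda_j)^k=\sum_{k\ge1}\frac{\operatorname{tr}(F^{2k})+(\operatorname{tr}F^k)^2}{2k}.$$
Since $\nabla\operatorname{tr}F^k=kB^\top(F^\top)^{k-1}$, the gradient of this series is $Y$. ∎

### A.3 The penalty step

Let $\Phi$ be a function of the observed states and actions and of the gains. Write $\partial_U\Phi$ for its derivative in $K_i$ with the observations held fixed. The likelihood-ratio and pathwise formulas for the derivative of $\mathbb E\Phi$ agree:
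$$\mathbb E\big[\Phi\,\langle\psi_i,U\rangle+\partial_U\Phi\big]=\mathbb E[\Phi'].\tag{3}$$

Here is the justification for the functions used below, with $H$ large. Along a segment of gains with the noise fixed, $\det\hat\Sigma_i$ is a polynomial. Its reciprocal is almost surely integrable by Lemma 4, so it has no zero on the segment. Our functions $\Phi$ are then absolutely continuous along the segment in both parameterizations. Both integrands in (3) are bounded in $L^2$ and almost surely continuous at each gain. By Fubini's theorem, both sides integrate to the increments of $\mathbb E\Phi$. Both sides are also continuous, so they are equal.

Take $\Phi=\hat c_i\hat{\mathcal I}^{-1}$, for which $\partial_U\Phi=0$. Only one of the $N$ terms of $\hat{\mathcal I}$ moves with $K_i$, so Lemma 4 gives
$$\mathbb E[\Phi']=c'\mathcal I^{-1}+\frac cN(\mathcal I^{-1})'+O(H^{-1/2}).$$
Apply both sides of (3) to $U$ and sum over the basis. By Lemma 5,
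$$\mathbb E[\hat c_i\hat{\mathcal I}^{-1}\psi_i]\to\mathcal I^{-1}\nabla c+\frac cN\mathcal I^{-1}\nabla\log\Delta .$$
Averaging over $i$ and changing sign proves the first limit in (1).

### A.4 The trust-region step

Define
$$u=\frac1{\sqrt{NH}}\sum_j\hat c_j\psi_j,\qquad w=\frac1N\sum_j\hat c_j^2,\qquad V=\frac1N\sum_j\hat c_j^2\hat{\mathcal I}_j,\qquad T=\langle u,V^{-1}u\rangle .$$
Since $u$ is a nonzero polynomial in the noise, $u\ne0$ almost surely. With $\varphi(M)=M^{-1}u/\langle u,M^{-1}u\rangle^{1/2}$, we have $\bar D=-\varphi(\hat{\mathcal I})$.

**Replacing the metric.** The derivative of $\varphi$ in direction $E$ is $-M^{-1}E\varphi+\frac12\langle\varphi,E\varphi\rangle\varphi$. Its norm is at most $\frac32\|M^{-1}\|^{3/2}\|E\|$, whatever the value of $u$. Both $\hat{\mathcal I}$ and $V/w$ are convex combinations of the $\hat{\mathcal I}_j$. When all gains are equal,
$$V/w-\hat{\mathcal I}=\frac1{Nw}\sum_j(\hat c_j^2-w)(\hat{\mathcal I}_j-\hat{\mathcal I})=O(1/H).$$
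Consequently,
$$\mathbb E[\bar D]=-\mathbb E\big[\sqrt w\,T^{-1/2}V^{-1}u\big]+O(1/H).\tag{4}$$

**An exact divergence formula.** Let
$$h(T)=\frac12\int_0^\infty e^{-x/2}(T+x)^{-1/2}dx .$$
This bounded function solves the Stein equation $h-2\dot h=T^{-1/2}$, where $\dot h=dh/dT$. Since $0<h\le T^{-1/2}$, we have $|\dot h|\le\frac12T^{-1/2}$. In particular, $h(T)$ is a Lipschitz function of $V^{-1/2}u$.

Apply (3) to $\Phi=h(T)M_i$, where $M_i=\sqrt w\,\hat c_iV^{-1}$. With the observations fixed, only $\psi_i$ depends on $K_i$, and $\partial_U\psi_i=-H\hat{\mathcal I}_iU$. The gradient of $T$ in $K_i$ is therefore $-2\sqrt{H/N}\,\hat c_i\hat{\mathcal I}_iV^{-1}u$. Multiplying this gradient by $\hat c_i$ and summing over $i$ gives $-2\sqrt{NH}\,u$. Hence
$$\sum_i\sum_U\mathbb E\big[(h(T)M_i)'\big]U=\sqrt{NH}\;\mathbb E\big[\sqrt w\,(h-2\dot h)(T)\,V^{-1}u\big].\tag{5}$$
By the Stein equation and (4), the right side is $-\sqrt{NH}\,\mathbb E[\bar D]+O(H^{-1/2})$.

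**Passing to the limit.** It suffices to work along convergent sequences of gains. We have
$$(h(T)M_i)'=h(T)M_i'+\dot h(T)\,T'M_i .$$
Lemma 4 gives $V\to V_0:=c^2\mathcal I$ and $V'\to V_1:=(2cc'\mathcal I+c^2\mathcal I')/N$ in every $L^k$. It also gives
$$M_i\to\mathcal I^{-1},\qquad M_i'\to\frac{N-1}N\,\frac{c'}c\,\mathcal I^{-1}+\frac1N(\mathcal I^{-1})' .$$
By part 3 of the lemma, $(u,u')$ has a centered Gaussian limit. In that limit, $\operatorname{Cov}(u)=V_0$, and $\Gamma=\operatorname{Cov}(u',u)$ satisfies $\Gamma+\Gamma^\top=V_1$.

Now
$$T'=2\langle u',V^{-1}u\rangle-\langle V^{-1}u,V'V^{-1}u\rangle .$$
The bound on $\dot h$ shows that $\dot h(T)T'=O(1)$. This quantity is continuous in $(u,u',V,V')$ away from $u=0$, so its mean converges to its mean under the Gaussian limit. There $\mathbb E[u'\mid u]=\Gamma y$ with $y=V_0^{-1}u$, and so
$$\mathbb E[T'\mid u]=\langle y,(\Gamma+\Gamma^\top-V_1)y\rangle=0 .$$
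The term containing $T'$ therefore contributes nothing.

Finally, $\mathbb Eh(T)\to\mathbb Eh(\|Z\|^2)$. Gaussian integration by parts gives
$$mn\,\mathbb Eh(\|Z\|^2)=\mathbb E\big[\|Z\|^2(h-2\dot h)(\|Z\|^2)\big]=\mathbb E\|Z\|,$$
so this limit is $\beta$. The left side of (5) thus converges to $\beta\big[(N-1)\mathcal I^{-1}\nabla\log c+\operatorname{div}\mathcal I^{-1}\big]$. Lemma 5 gives the second limit in (1).

### A.5 Following the flow

Let $X$ be the relevant vector field in (1). Stop the iterates when they leave a compact neighborhood of the flow segment in $\mathcal K$. Until then, each increment is $\delta(X(K_k)+o(1))$ plus a martingale difference. By Lemma 4, that difference has conditional second moment at most $C\delta^2H$ for either step.

Over $\tau_0/\delta$ steps, Doob's inequality bounds the mean squared maximum of the martingale by $4C\tau_0\delta H\to0$. Since $X$ is Lipschitz on the neighborhood, the discrete Grönwall inequality gives uniform convergence in probability up to and including the stopping time. The probability of stopping therefore tends to zero. ∎

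## B Proof of Theorem 2

Constants implicit in $\lesssim$ depend on the system but not on $K$. Positive definiteness of $Q$, $R$, and $\Sigma_s$ gives
$$\|K\|^2\lesssim c,\qquad \frac1{1-\rho(F)^2}\le\sum_{k\ge0}\|F^k\|^2\lesssim c.\tag{6}$$
In particular, the sublevel sets of $c$ are compact subsets of $\mathcal K$.

Let $\kappa_1\ge\dots\ge\kappa_m\ge1$ be the controllability indices, which sum to $n$. We use two classical results.

- **Brunovský (1970).** There are linear state coordinates $x_{i,k}$, for $1\le i\le m$ and $0\le k<\kappa_i$, in which the matrices $A+BK$ are exactly those $F$ satisfying
$$(Fx)_{i,k}=x_{i,k+1}\qquad(k<\kappa_i-1).\tag{7}$$
- **Rosenbrock (1970).** Suppose a real $n\times n$ matrix has at most $m$ nonconstant invariant polynomials, with degrees $d_1\ge\dots\ge d_m\ge0$. It is similar to some $A+BK$ if and only if $\sum_{i\le j}d_i\ge\sum_{i\le j}\kappa_i$ for every $j$.

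### B.1 Bounding the kernel of $\mathcal L_G$

**Lemma 6.** *If $G$ is real, $\rho(G)\le1$, and every eigenvalue of $G$ has geometric multiplicity at most $m$, then $\dim\ker\mathcal L_G\le\overline p$.*

*Proof.* An element $X$ of the kernel is a symmetric bilinear form invariant under $M=G^\top$. Suppose $y$ lies in the spectral subspace of $M$ for the open unit disk. Then $X(y,z)=X(M^ky,M^kz)\to0$ for all $z$, since $M^ky$ decays geometrically and $M^kz$ grows at most polynomially. Thus $X$ is determined by its restriction to the spectral subspace for the unit circle.

On that subspace $M$ is invertible. The rational canonical form splits it into at most $m$ cyclic subspaces, with generators $v_i$ and dimensions $d_1\ge\dots\ge d_m\ge0$. Put $x_{ij}(k)=X(M^kv_i,v_j)$ for $k\in\mathbb Z$. Invariance gives $X(M^av_i,M^bv_j)=x_{ij}(a-b)$, so the sequences with $i\ge j$ determine $X$.

The minimal polynomial of $v_i$ gives a recurrence of order $d_i$ for $x_{ij}$, with nonzero leading and constant coefficients. Hence any $d_i$ consecutive values determine that sequence. The sequence $x_{ii}$ is even, so its values at $0,\dots,\lfloor d_i/2\rfloor$ suffice. Therefore
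$$\dim\ker\mathcal L_G\le\sum_{j<i}\min(d_i,d_j)+\sum_{i=1}^m\big(\lfloor d_i/2\rfloor+1\big).$$

The right side is nondecreasing in each $d_i$, so we may assume $\sum_id_i=n$. If $d_i\ge d_j+2$, move one unit from $d_i$ to $d_j$. This raises the first sum by at least one and lowers the second by at most one. The maximum is thus attained when $\ell$ of the $d_i$ equal $q+1$ and the rest equal $q$.

The first sum is then $q\binom m2+\binom\ell2$. The second is $m(q+1)/2+\ell$ for odd $q$, and $mq/2+m$ for even $q$. In both cases the total is $\overline p$. ∎

### B.2 Lower bounding $\Delta$

The set $\mathcal K$ can be unbounded, so we first replace $F$ by a similar matrix in a compact set. Let $C\in\mathbb R^{m\times n}$ extract the coordinates $x_{i,0}$. For $K\in\mathcal K$, define $S\succeq0$ by
$$\|Sx\|^2=\sum_{k=0}^{n-1}\|CF^kx\|^2 .$$
By (7), $x_{i,k}=(CF^kx)_i$. Hence $\|x\|\lesssim\|Sx\|$, and $S$ is invertible. Put $G=SFS^{-1}$ and $E=CS^{-1}$, so that
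$$\sum_{k=0}^{n-1}(EG^k)^\top EG^k=I.\tag{8}$$

The characteristic polynomial of a stable matrix has coefficients bounded by $2^n$. The Cayley–Hamilton theorem therefore gives $\|CF^nx\|\lesssim\|Sx\|$, and so $\|G\|\le L$ for a constant $L$ independent of $K$. Also, by (6),
$$\sum_{k\ge0}\|SF^kx\|^2\le n\sum_{k\ge0}\|CF^kx\|^2\lesssim c\,\|x\|^2\lesssim c\,\|Sx\|^2 .$$
Letting $Sx$ range over an orthonormal basis, we obtain
$$\|\mathcal L_G^{-1}\|\le\sum_{k\ge0}\|G^k\|^2\lesssim c.\tag{9}$$

The pairs $(G,E)$ satisfying (8), $\|G\|\le L$, and $\rho(G)\le1$ form a compact set. For each such pair, (8) makes $E$ injective on every complex eigenspace of $G$, so Lemma 6 applies. By continuity and compactness, all but the $\overline p$ smallest singular values of $\mathcal L_G$ are bounded below by a positive constant. For our $G$, the remaining ones are $\gtrsim1/c$ by (9). Since $\Delta=\det\mathcal L_G$, this proves (2).

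For $p>\overline p$, we get $\Psi_p\ge(p-\overline p)\log c+\log\gamma$, so the sublevel sets of $\Psi_p$ are compact. Along either flow, $\Psi_p$ strictly decreases away from its critical points. LaSalle's invariance principle completes part (a).

### B.3 Constructing a path to instability

For generic $(A,B)$, Rosenbrock's inequalities hold for every partition of $n$ into at most $m$ parts. Thus any conjugation-symmetric spectrum with multiplicities at most $m$ belongs to a diagonalizable closed loop $F_1$. Choose the spectrum as follows, where all pairs are distinct nonreal conjugate pairs on the unit circle.

| Case | Multiplicity of $1$ | Multiplicity of $-1$ | Pairs of multiplicity $m$ | Remaining eigenvalues |
|---|---|---|---|---|
| $q$ odd | $m$ | $\ell$ | $(q-1)/2$ | none |
| $q$ even, $\ell\le1$ | $m$ | $m$ | $q/2-1$ | $0$, if $\ell=1$ |
| $q$ even, $\ell=2$ | $m$ | $m$ | $q/2-1$ | one simple pair |
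| $q$ even, $\ell\ge3$ | $\ell$ | $0$ | $q/2$ | none |

Count the indices $i\le j$ with $\lambda_i\lambda_j=1$. An eigenvalue $\pm1$ of multiplicity $\mu$ contributes $\mu(\mu+1)/2$, and a pair of multiplicity $\mu$ contributes $\mu^2$. In every row, the total is $\underline p$.

For $\frac12\le\theta<1$, let $(P_\theta x)_{i,k}=\theta^kx_{i,k}$ and $F_\theta=\theta P_\theta F_1P_\theta^{-1}$. This matrix satisfies (7), so $F_\theta=A+BK_\theta$. The gains $K_\theta$ are bounded because $B$ is injective. Since $F_1$ has bounded powers, $\|F_\theta^k\|\lesssim\theta^k$. The eigenvalues of $F_\theta$ are $\theta\lambda_i$. Therefore
$$c(K_\theta)\asymp(1-\theta)^{-1},\qquad\Delta(K_\theta)\asymp(1-\theta)^{\underline p}.\tag{10}$$
As $\theta\to1$, the value $\Psi_p(K_\theta)$ stays bounded above if $p\le\underline p$, which gives a noncompact sublevel set. It tends to $-\infty$ if $p<\underline p$.

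### B.4 Divergence of the flow

Let $p<\underline p$. The function $c^p\Delta$ is rational and smooth on the semialgebraic set $\mathcal K$. Its critical values form a semialgebraic subset of $\mathbb R$, which has measure zero by Sard's theorem and is therefore finite. By (10), the open set on which $\Psi_p$ lies below all of its critical values is nonempty.

Start the flow in this set. If its maximal existence time is finite, it eventually leaves every compact subset of $\mathcal K$. If that time is infinite, any limit point in $\mathcal K$ is a critical point of $\Psi_p$. This is impossible, since $\Psi_p$ starts below every critical value and decreases. In both cases $c\to\infty$, because the sublevel sets of $c$ are compact.

For $p\ge1$, boundedness of $c^p\Delta$ then forces $\Delta\to0$, and hence $\rho(F)\to1$. ∎

## C Proof of Proposition 3

**Baselines.** Repeat Section A.3 with $\Phi=(\hat c_i-b)\hat{\mathcal I}^{-1}$ to obtain the limit. On $\{c>b+1\}$, the resulting flow descends the positive rational function $(c-b)^N\Delta$. For $N<\underline p$, this function tends to zero along (10).

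Start where it lies below its critical values in that region and below its values on the compact set $\{c=b+1\}$. The flow cannot reach that set, and the argument of Section B.4 gives $c\to\infty$.

**Discarding past rewards.** Let $\hat c_{i,t}=-H^{-1}\sum_{v\ge t}r_v$ on trajectory $i$. Let $\partial_t$ be the pathwise derivative in direction $U$ when only that trajectory's gain at time $t$ is perturbed. Identity (3) holds for this perturbation with the score of step $t$, since the inverse-moment argument in Lemma 4 does not need a constant gain.

In Section A.3, the quantity $\mathbb E[\Phi']$ is then replaced by
$$\sum_t\mathbb E\big[(\partial_t\hat c_{i,t})\,\hat{\mathcal I}^{-1}\big]-\sum_t\mathbb E\big[\hat c_{i,t}\,\hat{\mathcal I}^{-1}(\partial_t\hat{\mathcal I})\hat{\mathcal I}^{-1}\big].$$
Causality gives $\sum_t\partial_t\hat c_{i,t}=\hat c_i'$, so the first sum tends to $c'\mathcal I^{-1}$.

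For the second sum, $\partial_ts_v=F^{v-t-1}BUs_t$ for $v>t$. Hence $\partial_t\hat{\mathcal I}=O(1/H)$, and $NH\,\mathbb E[\partial_t\hat{\mathcal I}]-\mathcal I'$ decays geometrically in $\min(t,H-t)$. Also $\hat c_{i,t}=(1-t/H)c+O(H^{-1/2})$, uniformly in $t$. The second sum, with its sign, therefore tends to $\frac c{2N}(\mathcal I^{-1})'$. Lemma 5 completes the proof. ∎
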